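# A SMOOTHNESS THRESHOLD FOR UNIQUENESS IN THE NORM CONSTRAINED REGULARIZATION OF PERIODIC INVERSE GRAVIMETRY

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *Algorithms for norm constrained regularization compute stationary points, whereas regularized solutions are global minimizers. We compare the two for inverse gravimetry with a periodic $d$-dimensional interface, constrained to a ball of $H^s$ whose elements stay below the measurement surface. If $s>1+d/2$, there exists $R>0$ such that, for arbitrary data, a stationary point with residual less than $R$ is the unique global minimizer. Moreover, $R$ tends to infinity as the ball shrinks. If $d/2<s<1+d/2$ and $s\ge1$, arbitrarily small data can have arbitrarily many global minimizers. The usual bound on the first derivative of a curve belongs to the second case.*

Keywords: Regularization, Ill-Posed Problems, Inverse Gravimetry, Global Minimization, Positive Reach, Trust-region methods.

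## 1. INTRODUCTION

An ill-posed equation $F(x)=y$ can be stabilized by prescribing a bound for the unknown, that is, by solving

$$\text{Minimize }\ \tfrac12\|F(x)-y\|^2\quad\text{subject to }\ |x|\le\theta. \tag{1}$$

The idea goes back to Ivanov [7]. Vogel [16] and Martínez and Santos [11] treat (1) by trust-region methods that do not linearize the constraint, and in [11] accumulation points are proved to be second-order stationary. Regularization theory, however, is about global minimizers. We ask whether the computed point is the regularized solution, and how the answer depends on the norm $|\cdot|$, for the test equation of those two papers:

$$\int_0^1\log\frac{(t-\tau)^2+H^2}{(t-\tau)^2+(H-x(\tau))^2}\,d\tau=y(t),\qquad 0\le t\le1. \tag{2}$$

Here $x$ is the relief of a density interface at depth $H$ and $y$ is the gravity anomaly. In [11], $H=0.2$, $x(0)=x(1)=0$ and $|x|^2=\int x'^2$.

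Our main results concern the periodic version of (2), in any dimension $d$. The interface is continued periodically, a zero mean replaces the boundary conditions, and $|\cdot|$ is the Sobolev norm of order $s$. The radius is restricted so that feasible interfaces stay below the surface. The answer changes at $s=1+d/2$.

* For $s>1+d/2$, a stationary point whose residual is less than a number $R(\theta)>0$ is the unique solution of (1). This number does not depend on $y$, and it grows at least exponentially in a power of $1/\theta$. Thus the image of the ball has positive reach in the sense of Federer [4], although it is not convex.
* For $d/2<s<1+d/2$, $s\ge1$, there are arbitrarily small data with arbitrarily many solutions of (1), however small $\theta$ is.

For periodic curves, therefore, a bound on $x''$ gives uniqueness for small residuals and a bound on $x'$ does not. We also show that on the interval, as in (2), first-order stationarity and a small residual do not imply optimality for any of the norms $H^1,H^2,\dots$

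Earlier results in this direction require properties that gravimetry lacks. Chavent [3] excludes parasitic stationary points by bounding the curvature of the images of segments, and iterative methods are usually analyzed under the tangential cone condition [5]. Both conditions fail here (Remark 2.7). Kaltenbacher [8] obtains convergence from range invariance, in general after enlarging the parameter space. Polyak [14] proves that the image of a small ball is convex when $F'$ is surjective, which excludes ill-posed problems.

The closest results known to us are those of Kokurin [9, 10]. Under a Hölder stability estimate, he shows that the stationary points not too far from the true solution lie in a small neighborhood of it, whose size depends on the data errors. Gravimetry is only logarithmically stable [6], and we obtain exact uniqueness for inexact data. Spurious critical points are excluded in [1] for a radial Calderón problem with two unknowns and two exact measurements, and conditionally for more unknowns. Stationary points in geophysical inversion are also the subject of the note [15], whose text was not available to us.

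As in [14], we let the curvature of the ball compensate for the nonlinearity of $F$. The new ingredient is a comparison of two frequencies. An increment of frequency $N$ changes the data by at least about $e^{-N}$ times its size. The multiplier absorbs the linearization error up to the frequency $K\approx N^{2s/(s+1+d/2)}$, and what remains is about $e^{-K}$. We have $K\gg N$ precisely when $s>1+d/2$.

In Section 2 we prove the uniqueness theorem. In Section 3 we apply it to the algorithm of [11]. Section 4 contains the counterexamples, and Section 5 the conclusions.

## 2. THE REGULARIZED PROBLEM

Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^d$, with its measure normalized to one. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of the real space $L^2(\mathbb T)$, and

$$|g|_\sigma^2=\sum_{k\in\mathbb Z^d\setminus\{0\}}|k|^{2\sigma}|\hat g(k)|^2 .$$

For $s>d/2$, let $X$ be the Hilbert space of real functions with zero mean and $|x|_s<\infty$, with inner product $\langle\cdot,\cdot\rangle_s$. Then $\|x\|_\infty\le c_s|x|_s$, where $c_s^2=\sum_{k\ne0}|k|^{-2s}$. The ball $B_\theta=\{x\in X: |x|_s\le\theta\}$ is compact in $C(\mathbb T)$. Given $H>0$, we call $\theta$ *admissible* if $0<\theta<H/c_s$.

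For $\|x\|_\infty<H$, the gravity anomaly is given by Parker's formula [13]:

$$F(x)=\sum_k e^{-H|k|}m_k(x)e^{ik\cdot\tau},\qquad m_k(x)=\int_{\mathbb T}\int_0^{x(\tau)}e^{-ik\cdot\tau+|k|z}\,dz\,d\tau . \tag{3}$$

This is a $C^\infty$ map from an open ball of $C(\mathbb T)$ into $L^2(\mathbb T)$, and $|m_k(x)|\le\|x\|_\infty e^{|k|\|x\|_\infty}$. Equivalently,

$$\langle F(x),w\rangle=\int_{\mathbb T}\int_0^{x(\tau)}u_w\,dz\,d\tau,\qquad u_w(\tau,z)=\sum_k\hat w(k)e^{ik\cdot\tau+|k|(z-H)}, \tag{4}$$

where $u_w$ is harmonic for $z<H$.

For $d=1$, $2\pi F(x)$ is the integral in (2) taken over the whole line, because the derivative of the integrand with respect to $x$ is $2\pi$ times the Poisson kernel. After rescaling to period $2\pi$, the parameters of [11] become $s=1$, $H=0.4\pi$ and $\theta\in[0.2,0.5]$. These radii are admissible.

We study the problem

$$\text{Minimize }\ f(x)=\tfrac12\|F(x)-y\|^2\quad\text{subject to }\ x\in B_\theta. \tag{5}$$

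The *residual* of $x$ is $\|F(x)-y\|$. A point $x\in B_\theta$ is *stationary*, with multiplier $\mu\ge0$, if

$$f'(x)h+\mu\langle x,h\rangle_s=0\ \text{ for all }h\in X,\qquad \mu(\theta-|x|_s)=0. \tag{6}$$

Solutions of (5) exist by compactness, and they are stationary.

**General Assumptions.** In this section and the next, $s>1+d/2$ and $\bar\theta$ is a fixed admissible radius. We put $b=H-c_s\bar\theta$ and $p=s+1+d/2$. In this section, the positive constants $C,c$ depend only on $d,s,H,\bar\theta$ and on the parameter $\varepsilon\in(0,1)$ of the lemmas.

By Sobolev's theorem, the gradients of the functions in $B_{\bar\theta}$ are uniformly bounded and uniformly Hölder continuous. Our first lemma uses this in a chain of three-ball inequalities. The technique is classical (see [2]), but we need exponents close to one.

**LEMMA 2.1:** *There exists $\rho_0\in(0,\min\{1,b/2\}]$, depending on $\varepsilon$, with the following properties. Let $x\in B_{\bar\theta}$, $0<t\le\rho_0$, $D=2H+1$, and write $M(a)=\sup\{|V(\tau,z)|: z<x(\tau)+a\}$.*

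*(a) If $V$ is bounded and harmonic in $\{z<x+\rho_0\}$, then $M(t)\le CM(0)^{1-\omega}M(\rho_0)^\omega$ for some $\omega\in(0,1]$ with $\omega\le Ct^{1-\varepsilon}$.*

*(b) If $V$ is bounded and harmonic in $\{z<x\}$, then $M(-t)\le CM(0)^{1-\omega}M(-D)^\omega$ for some $\omega\in[ct^{1+\varepsilon},1]$.*

*Proof:* We may assume $V\not\equiv0$, so that $M>0$. Fix $\lambda>1/2$ with $\lambda\le2^{\varepsilon-1}$ and $1-\lambda\ge2^{-1-\varepsilon}$. We claim that, for a suitable $\rho_0$,

$$M(a+\rho)\le C\,M(a)^{1-\lambda}M(a+2\rho)^\lambda\qquad(0<\rho\le\rho_0) \tag{7}$$

whenever $V$ is bounded and harmonic in $\{z<x+a+2\rho\}$.

We work in $\mathbb R^{d+1}$. Let $\phi=z-x(\tau)$, take $P$ with $\phi(P)<a+\rho$, and put $\gamma=1/|\nabla\phi(P)|\le1$. Consider the balls $B_1\subset B_2\subset B_3$ with center $P-\Lambda\gamma^2\rho\nabla\phi(P)$ and radii

$$r_1=(\Lambda-1-\eta)\gamma\rho,\qquad r_2=(\Lambda+\eta)\gamma\rho,\qquad r_3=(\Lambda+1-\eta)\gamma\rho .$$

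Fix $\eta$ small and $\Lambda$ large, so that $\lambda'=\log(r_2/r_1)/\log(r_3/r_1)\le\lambda$. If $\rho_0$ is small, $\phi$ differs on $B_3$ from its linearization at $P$ by at most $\eta\rho$. Hence $\phi<a$ on $B_1$ and $\phi<a+2\rho$ on $B_3$.

By expansion in spherical harmonics, the mean of $V^2$ over the concentric ball of radius $r$ is a power series in $r$ with nonnegative coefficients. So its logarithm is convex in $\log r$, and the mean over $B_2$ is at most $M(a)^{2(1-\lambda')}M(a+2\rho)^{2\lambda'}$. The ball $B_2$ contains the ball of radius $\eta\gamma\rho$ about $P$. The mean value inequality and the monotonicity of $M$ give (7).

Let $\rho_j=2^{-j}\rho_0$. Induction on (7) gives, in cases (a) and (b) respectively,

$$\frac{M(\rho_j)}{M(0)}\le C\Big(\frac{M(\rho_0)}{M(0)}\Big)^{\lambda^j},\qquad \frac{M(-\rho_j)}{M(0)}\le C\Big(\frac{M(-\rho_0)}{M(0)}\Big)^{(1-\lambda)^j},$$

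with $C$ independent of $j$. Choose $j$ with $\rho_{j+1}<t\le\rho_j$. Then (a) follows from $M(t)\le M(\rho_j)$. For (b), use $M(-t)\le M(-\rho_{j+1})$ and the inequalities $M(-i\rho_0)\le CM(-(i+1)\rho_0)^{1-\lambda}M(0)^\lambda$ for $1\le i\le D/\rho_0$, which also follow from (7). □

The next lemma bounds $\nabla u_w$ near an interface in terms of a very weak norm of its trace. At a stationary point, this is the norm that the multiplier controls.

**LEMMA 2.2:** *Let $x\in B_{\bar\theta}$, $w\in L^2(\mathbb T)$, $g(\tau)=u_w(\tau,x(\tau))$ and $K>0$. If $z\le\min\{x(\tau)+1/K,\,H-b\}$, then*

$$|\nabla u_w(\tau,z)|\le CK^p|g|_{-s}+C\exp(-K^{1-\varepsilon})\|w\| .$$

*Proof:* By (4), $|u_w|+|\nabla u_w|\le C\|w\|$ for $z\le H-b/2$. So we may assume that $K\ge2/\rho_0$. Put $g_0=g-\hat g(0)$, $V=u_w-\hat g(0)$ and

$$A=\|g_0\|_\infty+\exp(-2K^{1-\varepsilon})\|w\| .$$

The maximum principle gives $M(0)\le A$, and $M(\rho_0)\le C\|w\|\le CA\exp(2K^{1-\varepsilon})$. By Lemma 2.1(a), $M(2/K)\le CA$. The interior gradient estimate then yields

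$$|\nabla u_w|\le CKA\quad\text{for } z\le x+1/K. \tag{8}$$

In particular, $g_0$ has a Lipschitz constant $C_1KA$, where $C_1\ge1$ is a constant.

Convolve $g_0$ with a standard mollifier of radius $1/(2C_1K)$. This changes $g_0$ by at most $A/2$. By the Cauchy–Schwarz inequality applied to the Fourier series, the mollified function is bounded by $CK^{s+d/2}|g|_{-s}$. Therefore

$$A\le A/2+CK^{s+d/2}|g|_{-s}+\exp(-2K^{1-\varepsilon})\|w\|,$$

and the result follows from (8). □

We now bound the change in the data from below. Given $x,\tilde x\in B_{\bar\theta}$, we write

$$h=\tilde x-x,\qquad Y=F(\tilde x)-F(x),\qquad \chi=1_{\{z<\tilde x\}}-1_{\{z<x\}} .$$

Then $\int\chi=0$ and $\int|\chi|\le\|h\|$. Let $U=\Gamma*\chi$, where

$$\Gamma(\tau,z)=\min\{z,0\}+\sum_{k\ne0}\frac{e^{ik\cdot\tau-|k||z|}}{2|k|}$$

is a fundamental solution of $-\Delta$ on $\mathbb T\times\mathbb R$. For $z\ge-2H$ we have $|\Gamma|\le C(1+\ell^{-d})$, where $\ell$ is the distance to the origin. The function $U$ is bounded, $-\Delta U=\chi$, and by (3)

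$$U=\sum_{k\ne0}\frac{\hat Y(k)}{2|k|}e^{ik\cdot\tau+|k|(H-z)}\quad\text{for } z>H. \tag{9}$$

Suppose that $v$ is bounded and harmonic below a Lipschitz graph. Let $\zeta$ be a Lipschitz cutoff, supported strictly below that graph and equal to one near $\{z\le\max(x,\tilde x)\}$. Green's formula gives

$$\int\chi v=\int\nabla\zeta\cdot(v\nabla U-U\nabla v). \tag{10}$$

There is no contribution from $z=-\infty$, where both gradients decay exponentially.

The following uniqueness result is of a classical type (see [6]). We include a proof by Novikov's orthogonality method.

**LEMMA 2.3:** *$F$ is injective on $B_{\bar\theta}$.*

*Proof:* Suppose that $Y=0$ and $h\ne0$. Put $x^+=\max(x,\tilde x)$ and $x^-=\min(x,\tilde x)$. By (9) and analytic continuation, $U=0$ for $z>x^+$.

For $\eta>0$, let $\varphi_\eta$ be the bounded harmonic function in $\{z<x^+\}$ with the continuous boundary values $\psi_\eta=\max\{-1,\min\{1,h/\eta\}\}$. Apply (10) to $v=\partial_z\varphi_\eta(\tau,z-a)$ and let $a\downarrow0$. We obtain

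$$\int_{\{h\ne0\}}\operatorname{sign}(h)\,[\psi_\eta(\tau)-\varphi_\eta(\tau,x^-(\tau))]\,d\tau=0 .$$

Along a sequence $\eta\to0$, the functions $\varphi_\eta$ converge locally uniformly to a harmonic $\varphi$ with $|\varphi|\le1$. By dominated convergence, $\varphi(\tau,x^-(\tau))=\operatorname{sign}h(\tau)$ wherever $h\ne0$. Since $h$ has zero mean, $\varphi$ takes both values $\pm1$ at interior points. This contradicts the strong maximum principle. □

The stability estimate that we need is relative to the size of $h$ and depends only on its *frequency*

$$N=(|h|_s/\|h\|)^{1/s}\ge1 .$$

Hölder's inequality and a splitting of the Fourier series at $|k|=N$ give, respectively,

$$|h|_{1/2}^2\le N\|h\|^2,\qquad \|h\|_\infty\le CN^{d/2-s}|h|_s. \tag{11}$$

**LEMMA 2.4:** *If $x,\tilde x\in B_{\bar\theta}$ and $h\ne0$, then $\|Y\|\ge\exp(-CN^{1+\varepsilon})\|h\|$.*

*Proof:* We use Lemma 2.1 with $\varepsilon/2$. Let $t=\kappa/N$, where the constant $\kappa\le\rho_0$ is chosen below. Assume first that $\|h\|_\infty\le t$, and put $S=\sup\{|U|: z>x+3t\}$.

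The bound on $\Gamma$ gives $|U|\le Ct^{-d}\|h\|$ for $z>x+2t$, and (9) gives $|U|\le C\|Y\|$ for $z>H+1$. Lemma 2.1(b), applied to $U(\tau,2t-z)$ and the interface $-x$, yields

$$S\le Ct^{-d}\|h\|\,(\|Y\|/\|h\|)^\omega,\qquad \omega\ge ct^{1+\varepsilon/2}. \tag{12}$$

Let $v$ minimize the Dirichlet integral in $\{z<x+6t\}$ with boundary values $h$. It is bounded and harmonic. Comparison with $\sum\hat h(k)e^{ik\cdot\tau+|k|(z-x(\tau)-6t)}$ and (11) show that $\int|\nabla v|^2\le CN\|h\|^2$.

Put $e(\tau)=\int_{x-t}^{x+6t}|\partial_zv|\,dz$. Then $|v-h|\le e$ for $x-t\le z\le x+6t$, and $\|e\|^2\le C\kappa\|h\|^2$. We choose $\kappa$ so that $\|e\|\le\|h\|/2$. It follows that

$$\int\chi v=\int_{\mathbb T}\int_x^{x+h}v\,dz\,d\tau\ge\|h\|^2-\|h\|\|e\|\ge\tfrac12\|h\|^2 .$$

In (10), let $\zeta$ decrease from one to zero across the layer $x+4t<z<x+5t$. In this layer, $|\nabla\zeta|\le C/t$, $|U|\le S$ and $|\nabla U|\le CS/t$. The integrals of $|v|$ and $|\nabla v|$ over the layer are at most $2t\|h\|$ and $C\|h\|$. Hence $\|h\|^2\le CS\|h\|/t$. Together with (12), this gives

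$$\|Y\|/\|h\|\ge(ct^{d+1})^{1/\omega}\ge\exp(-CN^{1+\varepsilon}).$$

Assume now that $\|h\|_\infty>\kappa/N$. Since $s-d/2>1$, (11) shows that $N\le C$, and so $\|h\|_\infty\ge c$. The pairs $(x,\tilde x)$ satisfying the last inequality form a compact subset of $C(\mathbb T)^2$. By Lemma 2.3, $\|Y\|/\|h\|$ has a positive minimum on this set, which completes the proof. □

We can now prove the main result.

**THEOREM 2.5:** *Under the General Assumptions, there exists $c_0=c_0(d,s,H,\bar\theta)>0$ with the following property. Let $0<\theta\le\bar\theta$ and*

$$R(\theta)=c_0\exp\big(c_0\,\theta^{-1/(2p)}\big).$$

*Let $y\in L^2(\mathbb T)$, let $x$ be a stationary point of (5) with multiplier $\mu$, and put $\mathcal L=f+\frac\mu2|\cdot|_s^2$. Then, for all $\tilde x\in B_\theta$,*

$$f(\tilde x)-f(x)\ge\mathcal L(\tilde x)-\mathcal L(x)\ge\frac\mu4|\tilde x-x|_s^2+\frac12\Big(1-\frac{\|F(x)-y\|}{R(\theta)}\Big)\|F(\tilde x)-F(x)\|^2. \tag{13}$$

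*In particular, if $\|F(x)-y\|<R(\theta)$, then $x$ is the unique solution of (5).*

*Proof:* The first inequality holds because $\mu(|\tilde x|_s^2-|x|_s^2)\le0$. For the second, assume $h\ne0$ and put $r=F(x)-y$, $g(\tau)=u_r(\tau,x(\tau))$. By (4), $f'(x)=\langle g,\cdot\rangle$. So (6) gives $|g|_{-s}=\mu|x|_s\le\mu\theta$ and

$$\mathcal L(\tilde x)-\mathcal L(x)=\frac\mu2|h|_s^2+\frac12\|Y\|^2+E,\qquad E=\int_{\mathbb T}\int_x^{x+h}[u_r(\tau,z)-g(\tau)]\,dz\,d\tau. \tag{14}$$

Since $2s>p$, we can fix $\varepsilon\in(0,1/2)$ with

$$(1-\varepsilon)\,2s/p>1+\varepsilon. \tag{15}$$

Take $K=(\eta N^{2s}/\theta)^{1/p}$, where $\eta$ is a small constant. By (11),

$$K\|h\|_\infty\le C\eta^{1/p}\theta^{1-1/p}N^{2s/p+d/2-s}.$$

The exponent of $N$ is negative, because $(s-d/2)p-2s=(s+d/2)(s-1-d/2)$. So $\|h\|_\infty\le1/K$ if $\eta$ is small, and Lemma 2.2 applies everywhere between the two interfaces. Thus

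$$|E|\le CK^p\mu\theta\|h\|^2+C\exp(-K^{1-\varepsilon})\|r\|\|h\|^2 .$$

The first term equals $C\eta\mu|h|_s^2$. We fix $\eta$ so small that it is at most $\frac\mu4|h|_s^2$. By Lemma 2.4, the second term is at most

$$C\exp\big(-K^{1-\varepsilon}+C_2N^{1+\varepsilon}\big)\|r\|\|Y\|^2 .$$

By (15) and $\theta\le\bar\theta$, we have $\frac12K^{1-\varepsilon}\ge C_2N^{1+\varepsilon}-C$. Since $N\ge1$ and $\varepsilon<1/2$, we also have $\frac12K^{1-\varepsilon}\ge c\,\theta^{-1/(2p)}$. For a suitable $c_0$, the second term is therefore at most $\|r\|\|Y\|^2/(2R(\theta))$, and (13) follows from (14). The last assertion follows from (13) and Lemma 2.3. □

**COROLLARY 2.6:** *Let $x_*\in B_\theta$, $\theta\le\bar\theta$, and $\|y-F(x_*)\|\le\delta$, where $0<\delta<\min\{R(\theta),1/2\}$. Then (5) has exactly one stationary point $x$ with residual less than $R(\theta)$. For every $\varepsilon\in(0,1)$, it satisfies $\|x-x_*\|\le C(\log1/\delta)^{-s/(1+\varepsilon)}$.*

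*Proof:* A solution of (5) has residual at most $\delta$, so Theorem 2.5 applies. Use Lemma 2.4 with $h=x-x_*$ and $\|Y\|\le2\delta$. If $CN^{1+\varepsilon}\le\frac12\log1/\delta$, then $\|h\|\le2\sqrt\delta$. Otherwise, use $\|h\|\le2\theta N^{-s}$. □

**REMARK 2.7:** Let $h_j=a_j(1+\cos\tau_1)\cos j\tau_1$ with $a_j=j^{-s-1}$, and let $e_1=(1,0,\dots,0)$. Then $|h_j|_s\to0$ and $\|F'(0)h_j\|=O(e^{-Hj})$, whereas $m_{e_1}(h_j)=a_j^2/4+O(a_j^3)$. Hence

$$\frac{\|F(h_j)-F(0)-F'(0)h_j\|}{\|F(h_j)-F(0)\|}\to1,\qquad\frac{\|F''(0)[h_j,h_j]\|}{\|F'(0)h_j\|^2}\to\infty .$$

So neither the tangential cone condition with a constant less than one nor the finite curvature condition of [3] holds on any $B_\theta$.

## 3. THE DISCRETIZED PROBLEM

In [11] the unknown is discretized and the ball is replaced by its boundary. Let $X_n\subset X$ consist of the trigonometric polynomials with frequencies $|k|\le n$, and consider

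$$\text{Minimize }\ f(x)\quad\text{subject to }\ x\in X_n,\ \ |x|_s=\theta. \tag{16}$$

A feasible $x_n$ is *second-order stationary* if there exists $\mu_n\in\mathbb R$ such that, for $h\in X_n$,

$$f'(x_n)h+\mu_n\langle x_n,h\rangle_s=0,\qquad f''(x_n)[h,h]+\mu_n|h|_s^2\ge0\ \text{ if }\langle x_n,h\rangle_s=0. \tag{17}$$

On a sphere this agrees with [11, Definition 3.4]. The multiplier now has no prescribed sign. We shall see that the second-order condition restores it.

**THEOREM 3.1:** *Suppose that the General Assumptions hold, $\theta\le\bar\theta$, $y$ has zero mean, and $0<\operatorname{dist}(y,F(B_\theta))<R'<R(\theta)$. Then, for all large $n$, (16) has exactly one second-order stationary point $x_n$ with residual at most $R'$. It is the global minimizer of (16), and the Hessian of the Lagrangian at $x_n$ is positive definite on $X_n$. Moreover, $x_n$ converges in $X$ to the solution $\bar x$ of (5).*

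*Proof:* Let $\bar\mu$ be the multiplier of $\bar x$ and $r=F(\bar x)-y$. If $\bar\mu=0$, then $u_r$ is constant on the interface, and hence everywhere. This is impossible, because $r\ne0$ has zero mean. So $\bar\mu>0$ and $|\bar x|_s=\theta$.

Let $P_n$ be the orthogonal projection onto $X_n$. The points $\theta P_n\bar x/|P_n\bar x|_s$ tend to $\bar x$. Hence, for large $n$, the global minimizers of (16) have residual at most $R'$. They satisfy (17).

Now let $(x_n,\mu_n)$ satisfy (17), with residual at most $R'$, for infinitely many $n$. The numbers $\mu_n=-f'(x_n)x_n/\theta^2$ are bounded. By (4), $|f''(x_n)[h,h]|\le C\|h\|^2$, where $C$ now depends on $y$. Some nonzero combination $h$ of $\cos n\tau_1$ and $\sin n\tau_1$ is orthogonal to $x_n$. Using it in (17), we get $\mu_n\ge-Cn^{-2s}$.

Along a subsequence, $\mu_n\to\mu\ge0$ and $x_n\to x$ uniformly and weakly in $X$. By (4), the gradients $\nabla f(x_n)$ converge in $X$, so $\mu_nx_n=-P_n\nabla f(x_n)\to-\nabla f(x)$ strongly. If $\mu>0$, it follows that $x_n\to x$ strongly and $|x|_s=\theta$. Thus (6) holds whether or not $\mu$ vanishes. Theorem 2.5 gives $x=\bar x$, and so $\mu=\bar\mu$. Consequently, every such sequence converges strongly to $(\bar x,\bar\mu)$.

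If $\langle\bar x,h\rangle_s<0$, we may take $\tilde x=\bar x+th$ in (13) and let $t\downarrow0$. This gives

$$f''(\bar x)[h,h]+\bar\mu|h|_s^2\ge\tfrac12\bar\mu|h|_s^2 .$$

By evenness and continuity, the inequality holds for all $h\in X$. So there is a ball $W$ about $\bar x$ on which $f+\frac\mu2|\cdot|_s^2$ has a positive definite Hessian for all $\mu$ near $\bar\mu$.

For large $n$, any $x_n$ as above is a critical point of such a function on $W\cap X_n$. It is therefore the unique minimizer of $f$ on the part of the sphere (16) that lies in $W$. This proves uniqueness and the remaining assertions. □

Consider Algorithm 3.1 of [11], with true Hessians, applied to (16). It decreases $f$, it can fail to produce a new iterate only at a second-order stationary point, and all its accumulation points are second-order stationary [11, Theorems 3.5, 3.6 and 3.10]. So, under the hypotheses of Theorem 3.1 and for large $n$, *it reaches or converges to the global minimizer from every feasible initial point with residual at most $R'$*.

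Given a bound on $\|y\|$, we have $R(\theta)>\|y\|+\max_{B_\theta}\|F\|$ for all small $\theta$. For these radii, $R'$ can be chosen so that every feasible initial point qualifies.

## 4. COUNTEREXAMPLES

In this section we drop the General Assumptions. We show that Theorem 2.5 fails for weaker norms, for large residuals, and without periodicity.

**THEOREM 4.1:** *Let $d/2<s<1+d/2$ and $s\ge1$. Let $\theta$ be admissible and $\delta>0$. For every sufficiently large prime $K$, problem (5) with $y=\delta\cos K\tau_1$ has at least $K$ solutions. It also has a stationary point with residual at most $\delta$ that is not a solution.*

The proof requires an interface of small norm that is invisible at low frequencies and very visible at frequency $K$.

**LEMMA 4.2:** *Let $d/2<s<1+d/2$. For large integers $K$ there exist $x_K\in X$ such that*

$$|x_K|_s\to0,\qquad m_k(x_K)=0\ \text{ for }|k|\le2K/3,\qquad \operatorname{Re}m_{Ke_1}(x_K)\ge1 .$$

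*Proof:* Constants are independent of $K$, which is taken large. Put

$$L=(\log K)^2,\qquad J=K/L^3,\qquad \nu=\lfloor K/L^5\rfloor .$$

Any fixed power of $K$ is eventually less than $e^L$, and $J/\nu\ge L^2$. The norm $\|g\|_*=\sum|\hat g(k)|e^{|k|/\nu}$ is submultiplicative and dominates $\|g\|_\infty$. Define the product of Fejér kernels

$$a(\tau)=\frac LK\prod_{i=1}^d\Big(\frac{\sin(\nu\tau_i/2)}{\nu\sin(\tau_i/2)}\Big)^2 .$$

Its frequencies satisfy $|k|\le\nu\sqrt d$, and

$$0\le a\le L/K,\qquad\|a\|_*\le CL/K,\qquad\|a\|\le(L/K)\nu^{-d/2}.$$

Also, $a\ge L/(2K)$ on a set of measure at least $c\nu^{-d}$. We correct the ripple $a\cos K\tau_1$ twice.

*First correction.* Consider the real trigonometric polynomials $q$ with frequencies $0<|k|\le J$ and $\|q\|_*\le1/K$. Let $A_j(q)$ be the average of $(q+a\cos\sigma)^j$ over $\sigma\in[0,2\pi]$. Define a polynomial $\Psi(q)$ with the same range of frequencies by

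$$\widehat{\Psi(q)}(k)=-\sum_{j\ge2}\frac{|k|^{j-1}}{j!}\widehat{A_j(q)}(k),\qquad0<|k|\le J .$$

Put $\beta=1/K+\|a\|_*\le CL/K$, so that $J\beta\le C/L^2$. Then $\|\Psi(q)\|_*\le J\beta^2\le1/K$, and the Lipschitz constant of $\Psi$ is at most $e^{J\beta}-1<1$. So $\Psi$ has a fixed point $q$.

Since $\|A_j(q)\|\le\beta^{j-1}(\|q\|+\|a\|)$, we have $\|q\|\le J\beta(\|q\|+\|a\|)$, and hence $\|q\|\le\|a\|$. The function $\xi=q+a\cos K\tau_1$ has zero mean and frequencies at most $2K$. Thus

$$\|\xi\|_\infty\le2L/K,\qquad|\xi|_s\le2(2K)^s\|a\|\le CK^{s-1-d/2}L^{1+5d/2}\to0. \tag{18}$$

Write $e^{t\cos\sigma}=\sum_lI_l(t)e^{il\sigma}$. The Bessel functions $I_l$ have nonnegative Taylor coefficients, and their sum is $e^t$. For $0<|k|\le K$, put $g_l=e^{|k|q}I_l(|k|a)$. Then

$$|k|\,m_k(\xi)=\sum_{l\in\mathbb Z}\hat g_l(k-lKe_1),\qquad\sum_l\|g_l\|_*\le e^{K\beta}\le e^{CL}.$$

The terms with $|k-lKe_1|>J$ contribute at most $e^{CL-L^2}$ in total.

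If $|k|\le2K/3$, the only possible further term has $l=0$ and $|k|\le J$. It equals $|k|\,[\hat q(k)-\widehat{\Psi(q)}(k)]=0$. If $k=Ke_1$, the only further term is

$$\hat g_1(0)=\int_{\mathbb T}e^{Kq}I_1(Ka)\ge c\nu^{-d}I_1(L/2)\ge e^{L/4}.$$

Since $m_0(\xi)=0$, we conclude that

$$|m_k(\xi)|\le e^{CL-L^2}\ \text{ for }|k|\le2K/3,\qquad\operatorname{Re}m_{Ke_1}(\xi)\ge2. \tag{19}$$

*Second correction.* Let $\mathcal P$ be the space of real trigonometric polynomials with frequencies $|k|\le2K/3$, constants included, with the $L^2$ norm. For $\varphi\in\mathcal P$, let $T\varphi$ be the trace on $z=\xi(\tau)$ of the harmonic function $\sum\hat\varphi(k)e^{ik\cdot\tau+|k|z}$.

By (18), $T\varphi$ and its derivatives up to order $\lceil s\rceil$ are bounded by $e^{3L}\|\varphi\|$. The plane $z=-2L/K$ lies below the graph of $\xi$, so the maximum principle gives $\|T\varphi\|_\infty\ge e^{-2L}\|\varphi\|$. Hence $|T\varphi|\ge\frac12e^{-2L}\|\varphi\|$ on a ball of radius $ce^{-5L}$, and

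$$\|T\varphi\|\ge e^{-CL}\|\varphi\|. \tag{20}$$

Define $\Phi:\mathcal P\to\mathcal P$ by

$$\Phi(\varphi)=\sum_{|k|\le2K/3}m_k(\xi+T\varphi)e^{ik\cdot\tau}.$$

By (3), $\langle\Phi'(0)\varphi,\psi\rangle=\langle T\varphi,T\psi\rangle$. So (20) gives $\|\Phi'(0)^{-1}\|\le e^{CL}$, while (19) gives $\|\Phi(0)\|\le e^{CL-L^2}$. On the ball $\|\varphi\|\le e^{-L^2/2}$ we have $\|T\varphi\|_\infty\le1/K$, and hence $\|\Phi''\|\le e^{CL}$.

It follows that $\varphi\mapsto\varphi-\Phi'(0)^{-1}\Phi(\varphi)$ is a contraction of this ball into itself. Its fixed point satisfies $\Phi(\varphi)=0$. Put $x_K=\xi+T\varphi$, whose mean is $m_0(x_K)=0$. The correction changes $|\xi|_s$ and $m_{Ke_1}(\xi)$ by at most $e^{CL-L^2/2}$. The lemma follows from (18) and (19). □

*Proof of Theorem 4.1:* For these data,

$$f(x)-f(0)=\tfrac12\|F(x)\|^2-\delta e^{-HK}\operatorname{Re}m_{Ke_1}(x). \tag{21}$$

The problem is invariant under translations by elements of $(2\pi/K)\mathbb Z\times\mathbb R^{d-1}$. An invariant $x\in B_\theta$ has its frequencies in $K\mathbb Ze_1$. Since $s\ge1$, it satisfies $\|x\|_\infty\le C/K$, and so

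$$|m_{Ke_1}(x)|\le C/K,\qquad f(x)-f(0)\ge-C\delta e^{-HK}/K. \tag{22}$$

For large $K$, the function of Lemma 4.2 belongs to $B_\theta$ and satisfies $\|x_K\|_\infty\le H/8$. Hence

$$\|F(x_K)\|^2\le C\sum_{|k|>2K/3}e^{-7H|k|/4}=o(e^{-HK}),$$

and (21) gives $f(x_K)-f(0)\le-\frac12\delta e^{-HK}$. By (22), no solution is invariant.

If a solution is moved by the translation $2\pi e_1/K$, it has $K$ distinct translates, because $K$ is prime. Otherwise it is moved by a translation in the other variables, and it has infinitely many. All these translates are solutions.

Finally, minimize $f$ over the invariant elements of $B_\theta$. The gradient of $f$ at an invariant point is invariant, so the minimizer satisfies (6). This is the principle of symmetric criticality [12]. Its residual is at most $\|y\|\le\delta$, and it is not a solution. □

**REMARK 4.3:** For $s>1+d/2$, a restriction on the residual is necessary for every admissible $\theta$. Take $x=\frac\theta2(\cos\tau_1+K^{-s}\cos K\tau_1)\in B_\theta$. All terms in the Bessel expansion of $e^{Kx}$ have nonnegative coefficients, so

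$$Km_{Ke_1}(x)\ge I_0(K\theta/2)\,I_1(K^{1-s}\theta/2)\to\infty .$$

Fix a large prime $K$ and then take $\delta$ large. By (21) and (22), there are again at least $K$ solutions. In view of Lemma 2.3, $F(B_\theta)$ is not convex.

We end with the original equation. Let $F_0(x)\in L^2(0,1)$ denote the left-hand side of (2).

**THEOREM 4.4:** *Given an integer $j\ge1$ and $\theta>0$, there exist $w\in L^2(0,1)$ and a smooth $x$, with $x(0)=x(1)=0$ and $\|x\|_{C^j}<\theta$, that have the following property. For every $\delta>0$ and $y=F_0(x)-\delta w$, the derivative of $\frac12\|F_0(\cdot)-y\|^2$ vanishes at $x$, and its second derivative is negative in a smooth direction that vanishes at both ends.*

*Proof:* The first identity in (4) holds for $F_0$, with $[0,1]$ in place of $\mathbb T$ and

$$u_w(\tau,z)=\int_0^1\frac{2(H-z)\,w(t)}{(t-\tau)^2+(H-z)^2}\,dt .$$

Let $Q=[-1,2]\times[-H/2,H/2]$, and let $\sigma$ be a real measure on $Q$ that annihilates every $u_w$. The imaginary part of $G(Z)=\int(Z-\tau-iz)^{-1}d\sigma$ vanishes on $[0,1]+iH$. By analyticity it vanishes on the line $\operatorname{Im}Z=H$, and by the maximum principle it vanishes above that line.

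So $G=0$ outside $Q$. Its expansion at infinity shows that $\sigma$ annihilates $1$, $\tau$ and $z$. By the Hahn–Banach theorem, these three functions are uniform limits on $Q$ of functions $u_w$.

Approximate $-z$ in this way, and add small multiples of approximations of $1$ and $\tau$ so that $u_w(0,0)=u_w(1,0)=0$. Since the functions are harmonic, their derivatives converge locally uniformly inside $Q$. For a good enough approximation, the implicit function theorem gives a smooth $x$, arbitrarily small in $C^j$, such that

$$u_w(\tau,x(\tau))=0,\qquad\partial_zu_w(\tau,x(\tau))\le-\tfrac12,\qquad x(0)=x(1)=0 .$$

The derivative of the objective in a direction $h$ is $\delta\int u_w(\tau,x)h=0$. The second derivative is

$$\|F_0'(x)h\|^2+\delta\int_0^1\partial_zu_w(\tau,x)h^2\,d\tau .$$

For $h=\sin l\pi\tau$, the second term is at most $-\delta/4$. The first tends to zero as $l\to\infty$, because $F_0'(x)$ is compact. □

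## 5. CONCLUSIONS

For periodic inverse gravimetry with an admissible radius, the order of the constraining norm decides whether nearly attainable data have a unique regularized solution. Above $s=1+d/2$ they do, and stationarity together with a small residual certifies global optimality, with no source condition. Under the hypotheses of Theorem 3.1, the algorithm of Martínez and Santos then solves fine discretizations globally. Below that order (for $s>d/2$, $s\ge1$), steep localized ripples have small norm, and uniqueness fails under arbitrarily small noise. This supports the suggestion made in [11] of bounding further derivatives of the unknown.

The critical order $s=1+d/2$ remains open, as does the range $1/2<s<1$ for curves. We have not computed $c_0$ numerically or treated discretized data. The points of Theorem 4.4 are saddles, at which a Gauss–Newton model predicts no decrease while the true Hessian does. We do not know whether nonglobal *second-order* stationary points with arbitrarily small residual exist on the interval, or in the periodic case below the threshold.
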